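\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Sharp Threshold for Polynomial Queues\\ in Randomized Distributed Scheduling of Large Transactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ processors that execute adversarially generated transactions on $m$ shared objects.
A transaction accesses at most $k$ objects, colliding transactions all abort, and a processor observes only its own queue, commits and aborts.
A centralized scheduler keeps queues polynomial for generation rates up to about $1/k$.
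We show that, for large $k$ and large systems, the threshold for randomized distributed schedulers is $1/(ek)$.
Fix $\varepsilon>0$, let $k$ and $M=\min\{m/k^2,n/k\}$ be sufficiently large, and let the burstiness be at least $k\ln m$.
At rate $(1+\varepsilon)/(ek)$, every distributed scheduler can be forced to accumulate $M^{\Omega(k)}$ pending transactions in expectation.
This holds with shared randomness and unlimited computation, and even if the processors may broadcast $\Omega(k\log M)$ bits per transaction for free.
At rate $(1-\varepsilon)/(ek)$, private randomness gives polynomial expected queues and delays.
For each fixed $0<\alpha<1$ and large $k$, we also give a scheduler with shared randomness that has expected queues $m^{\alpha k}$ times a polynomial at rate $(1-\varepsilon)(1-\alpha)^{(1-\alpha)/\alpha}/k$.

\medskip
\noindent
\textbf{Key words:}
Transactional memory, adversarial model, randomized distributed scheduler, stability, queue size, lower bound.
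\end{abstract}

\section{Introduction}

We ask how much throughput a transactional memory loses when its scheduler has to be distributed and its queues have to be of polynomial size.

The setting is the queue-based model of Busch, Chlebus, Kowalski, and Poudel~\cite{BCKP}.
There are $n$ processors and $m$ shared objects.
Each transaction belongs to a processor and needs exclusive access to at most $k$ objects for one round.
An adversary generates transactions subject to a rate~$\rho$ and a burstiness~$b$ at every object and processor.
The processors have no messages to exchange, but they learn whether their own invocations commit or abort.

For $k\le\sqrt m$, Busch et al.\ gave a centralized scheduler stable at rate $1/(4k)$ and a distributed scheduler stable at rates below $1/(6k)$.
The rates are close, but the bounds on queues are far apart.
The centralized bound is $4bm$.
The distributed bound is proportional to the number $\sum_{i\le k}\binom mi$ of possible sets of accessed objects, because processors amortize the cost of coordination over many identical transactions.
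Stability alone therefore says little about which rates a distributed system can sustain with reasonable memory and delay.

\paragraph{The contributions.}

We locate the rate at which distributed scheduling stops being efficient, when $k$ is large and the system is large compared with~$k$.

The main result is a lower bound (Theorem~\ref{thm:lower}).
For every $\varepsilon>0$ there is $c>0$ with the following property.
If $k$ and $M=\min\{m/k^2,n/k\}$ are large enough, $b\ge k\ln m$, and $\rho\ge(1+\varepsilon)/(ek)$, then every distributed scheduler can be forced to have $M^{ck}$ pending transactions in expectation.
The scheduler may use names, a common clock, shared randomness, and unlimited computation.
It may even use a free broadcast channel that carries $ck\ln M$ bits per generated transaction.
When $n\ge m\ge k^3$, this is a constant fraction of the bits needed to list all the objects of every transaction.

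We complement this with a family of randomized distributed schedulers (Theorem~\ref{thm:upper}).
Let
\[
\psi(\alpha)=(1-\alpha)^{(1-\alpha)/\alpha}\quad\text{for } 0<\alpha<1,
\qquad \psi(0)=1/e,\qquad \psi(1)=1 .
\]
For fixed $\alpha$ and $\varepsilon$ and large $k$, the rate $(1-\varepsilon)\psi(\alpha)/k$ can be sustained with expected queues and delays at most $m^{\alpha k}$ times a polynomial in $n$, $m$, and~$b$.
The case $\alpha=0$ needs only private randomness and shows that the constant $1/e$ is exact.
The other cases use shared randomness and show that the exponent $\Theta(k)$ is of the right order when $n\ge m\ge k^3$.
Table~\ref{table:summary} summarizes the consequences.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Scheduler & $0<x<1/e$ & $1/e<x<1$\\
\hline\hline
centralized & $m^{O(1)}$ (Section~\ref{sec:prelim}) & $m^{O(1)}$ (Section~\ref{sec:prelim})\\
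\hline
randomized distributed & $m^{O(1)}$ (Section~\ref{sec:scheduler}) & $m^{\Theta(k)}$ (Sections~\ref{sec:lower} and~\ref{sec:scheduler})\\
\hline
\end{tabular}
\caption{\label{table:summary}
The best achievable worst-case expected number of pending transactions at rate $\rho=x/k$.
Here $x$ is fixed, $k$ is large in terms of $x$, $n=m\ge k^3$, and $k\ln m\le b\le m$.
The constants in $\Theta(k)$ depend on~$x$.}
\end{table}

Our schedulers are randomized, so they do not subsume the deterministic guarantees of~\cite{BCKP}.
The lower bound does not cover $k$ close to $\sqrt m$ or larger.

The constant $1/e$ is what independent random attempts achieve, but a distributed scheduler has many more options.
It can choose from a long queue a transaction that fits an agreed pattern, it can signal through deliberate aborts, and it can learn about conflicts from past aborts.
The last option is the main obstacle to a proof.
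An abort says that two private sets intersect, which destroys the independence between the processors' inputs that communication lower bounds rely on.
We restore independence for one small band of objects at a time, by conditioning on all the other bands.
Each band needs a different conditioning, and we combine the resulting estimates by a Poisson approximation.

\paragraph{Related work.}

Adversarial queuing was introduced by Borodin et al.~\cite{BKRSW}.
Busch et al.~\cite{BCKP} applied it to transactional memory.
Besides the schedulers mentioned above, they proved that rates above $\max\{2/(k+1),2/\lfloor\sqrt{2m}\rfloor\}$ cannot be sustained.
Adhikari et al.~\cite{ABK24,ABK25} studied stability of sharded blockchains, in which shards exchange messages.
The bounds on the rate in~\cite{ABK24,BCKP} come from pairwise colliding transactions, so they apply equally to centralized and distributed schedulers.

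On a single channel, $1/e$ is the throughput of slotted Aloha~\cite{Roberts}.
It is not a barrier there for a fixed set of stations with queues; see H{\aa}stad et al.~\cite{HLR} and Chlebus et al.~\cite{CKR}.
Shah, Shin, and Tetali~\cite{SST} attained maximum throughput on every conflict graph by using carrier sensing.
Their algorithm has one queue per vertex, which here would mean one queue per processor and set of objects.
Shah, Tse, and Tsitsiklis~\cite{STT} showed, under complexity assumptions, that computationally efficient schedulers cannot combine high throughput with low delay on general conflict graphs.
Our lower bound is unconditional, and it holds at rates that are easy for a centralized scheduler.

We borrow several tools.
The family of pairwise colliding transactions and the transmission of bits by aborts come from~\cite{BCKP}.
Independent random sets as hard inputs for disjointness go back to Babai et al.~\cite{BFS}.
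Lemma~\ref{lem:poisson} uses the Stein--Chen method~\cite{Chen}.
Lemma~\ref{lem:intensity} uses the density-restoring partition of G\"o\"os et al.~\cite{GPW}.
Our scheduler resolves known conflicts by random priorities, as in Luby's algorithm~\cite{Luby}.

\section{Technical Preliminaries}
\label{sec:prelim}

We write $[a]=\{1,\ldots,a\}$.
Time proceeds in synchronous rounds.
The \emph{type} of a transaction is the set of at most $k$ objects that it accesses, where $k\le m$.
Two transactions \emph{collide} if their types intersect.
A transaction is generated at a processor and is \emph{pending} there until it commits.
Its \emph{resources} are its objects and its processor.

\paragraph{Scheduling transactions.}

At every round, each processor may invoke one of its pending transactions.
An invoked transaction commits if it collides with no other invoked transaction, and it aborts otherwise.

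A \emph{centralized} scheduler sees all pending transactions.
In a \emph{distributed} scheduler, a processor sees the transactions generated at it and the outcomes of its own invocations.
It also knows its name, the round number, and $n,m,k,\rho,b$.
It may use private and shared random bits.

The lower bound allows an additional \emph{board of capacity~$s$}.
At each round, before the invocations, $\lfloor s\rfloor$ bits are written on the board one at a time, and all processors see them.
The writer of each bit is determined by the shared randomness and the earlier bits.
Our schedulers do not use a board.

\paragraph{Adversaries.}

A sequence of generated transactions is \emph{$(\rho,b)$-admissible} if, in every interval of $t$ rounds, at most $\rho t+b$ of the transactions generated in the interval use any one resource.
An \emph{adversary of type $(\rho,b)$} generates such sequences.
The lower bound uses a sequence fixed in advance.
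The upper bounds allow an adversary that sees the whole past, but not future random bits.

\paragraph{Performance metrics.}

The \emph{queue size} at a round is the total number of pending transactions.
The \emph{delay} of a transaction is the time from its generation to its commit.
A randomized scheduler is \emph{stable} if its expected queue size is bounded uniformly over time.
Our benchmark is the coloring argument of~\cite{BCKP}, applied to longer intervals.

\begin{proposition}
If $\rho(k+1)<1$, then a centralized scheduler can keep all delays at most $2t$ and the queue size at most $n(2\rho t+b)$, where $t=\lceil (k+1)b/(1-\rho(k+1))\rceil$.
\end{proposition}

\begin{proof}
Partition time into intervals of $t$ rounds.
A transaction shares a resource with at most $(k+1)(\rho t+b-1)\le t-1$ other transactions generated in its interval.
Greedy coloring splits the transactions of an interval into $t$ classes, none of which uses a resource twice.
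Execute these classes in the next interval.
\end{proof}

\section{A Lower Bound}
\label{sec:lower}

We construct a random workload on which no distributed scheduler does noticeably better than independent random attempts during the first $M^{\Omega(k)}$ rounds.

Fix $0<\varepsilon\le1$.
The following constants depend only on~$\varepsilon$:
\[
\eta=\frac{\varepsilon^2}{10^4},\quad
R=\Bigl\lceil\frac1\eta\Bigr\rceil,\quad
\Gamma=\ln\frac1\eta,\quad
r_0=\Bigl\lceil\frac{36\Gamma^4}{\eta^2}\Bigr\rceil,\quad
B=r_0R^2,\quad
c=\frac{\eta^2}{56BR}.
\]
Throughout this section, $k$ and $M=\min\{m/k^2,n/k\}$ are sufficiently large in terms of~$\varepsilon$.
Set
\[
h=\Bigl\lfloor\frac{\varepsilon k}{10}\Bigr\rfloor,\quad
w=\Bigl\lfloor\frac{k-h}{B}\Bigr\rfloor,\quad
q=\Bigl\lfloor\frac{kM}{3}\Bigr\rfloor,\quad
J=\Bigl\lceil\frac{2q}{h+1}\Bigr\rceil,\quad
H=\lceil M^{ck}\rceil,
\]
and
\[
\mu=\frac{q}{Bw},\qquad K=M^{1/3},\qquad \theta=\frac{wK}{q}=\frac{K}{B\mu},\qquad \Lambda=\eta K^{\eta w}.
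\]
For large $k$ and $M$, we have
\begin{equation}
\label{eq:sizes}
Bw\ge\Bigl(1-\frac\varepsilon8\Bigr)k,\qquad \mu\ge\frac M4,\qquad \frac M2\le J\le\frac{21\mu}{\varepsilon},\qquad 2q\le J(h+1)\le3q .
\end{equation}
Since $K^2/\mu$ tends to $0$ as $M$ grows, we also have
\begin{equation}
\label{eq:small}
\Gamma B\theta\le\eta\qquad\text{and}\qquad B\theta+BJ\theta^2\le\eta .
\end{equation}

\paragraph{The workload.}

Form $J$ disjoint \emph{teams} of $h+1$ processors each.
Reserve one object for every pair of processors in the same team.
Every transaction uses all $h$ objects reserved for pairs that contain its processor.
So if two or more members of a team invoke transactions at a round, all these transactions abort.

Next, form $Bw$ disjoint \emph{tables} of $q$ further objects each, and divide the tables into $B$ \emph{bands} of $w$ tables.
Every transaction has a \emph{seed} in $[q]^{Bw}$, which selects one object from each table.
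The seeds are independent and uniformly distributed.
Let $Y_x^\beta\in[q]^w$ be the part of the seed of transaction $x$ in band~$\beta$.
Two transactions \emph{meet in band~$\beta$} if they select the same object in some table of this band.

A type has $h+Bw\le k$ objects.
The construction uses at most $3q\le n$ processors and at most $Bwq+3qh/2\le m$ objects.

At each of the first $H$ rounds, the adversary generates
\[
\lambda=\Bigl\lceil\Bigl(1+\frac\varepsilon2\Bigr)\frac{q}{ek}\Bigr\rceil
\]
transactions.
They receive consecutive serial numbers and are assigned to the members of the teams in one fixed cyclic order.
The \emph{input} of a processor is the list of the seeds of all its transactions.
We check admissibility in the proof of Theorem~\ref{thm:lower}.

\paragraph{The record of an execution.}

Consider a distributed scheduler with a board of capacity $ckM\ln M$, and fix all its random bits.
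For the analysis, we keep a record of the execution and declare some transactions \emph{retired}.
Retirement has no effect on the execution.
The record of round~$t$ has four parts.

\begin{enumerate}[label=(R\arabic*)]
\item
The bits written on the board.

\item
For each team, the two smallest names of members that invoke a transaction, or all such names if there are fewer than two.
A processor that is the only invoking member of its team is \emph{solo}.
We record the serial numbers of the transactions invoked by solo processors.
Those among them that have not been retired form the set~$N_t$.

\item
The outcome of each \emph{trial} $(t,x)$, for $x\in N_t$.
The trial \emph{succeeds} if $x$ collides with no other member of~$N_t$, and it \emph{fails} otherwise.
A transaction is retired upon a successful trial or upon its $R$th trial, and its seed is then recorded.

\item
For each retired transaction invoked by a solo processor, including those just retired, the smallest name of another processor whose invoked transaction collides with it, or the fact that there is none.
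\end{enumerate}

The members of $N_t$ belong to different teams.
So $|N_t|\le J$, and two members collide exactly when they meet in some band.
Every transaction that commits has been retired, and each transaction has at most $R$ trials.
It follows that, in the first $H$ rounds,
\begin{equation}
\label{eq:commits}
\text{number of commits}\ \le\ \text{number of successful trials}+\eta JH .
\end{equation}

Let $\tau_t$ consist of the records of all rounds before $t$, together with parts (R1) and (R2) of round~$t$.

\begin{lemma}
\label{lem:record}
For every possible value $\tau$ of $\tau_t$ there are sets $A_v$, one for each processor~$v$, such that $\tau_t=\tau$ if and only if both of the following hold:
\begin{enumerate}[nosep,label=\rm(\roman*)]
\item the input of each processor $v$ belongs to $A_v$;
\item for every trial $(s,x)$ that $\tau$ reports as failed, $x$ collides with another member of the set $N_s$ reported by~$\tau$.
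\end{enumerate}
\end{lemma}

\begin{proof}
The record determines the feedback for every invocation before round~$t$.
It is a commit if (R4) reports that there is no collision, and it is an abort in all other cases.
We can therefore run a processor alone on any input, supplying it with the board contents and the feedback prescribed by~$\tau$.

Apart from failures of trials, every assertion in $\tau$ is a conjunction of assertions about single processors in such runs.
This is immediate for (R1), (R2), and the recorded seeds.
The success of a trial says that each other member of $N_s$ avoids a recorded seed.
An entry of (R4) says that certain processors do not invoke a transaction colliding with a recorded seed, and possibly that one named processor does.

Let $A_v$ consist of the inputs for which all the assertions about $v$ hold.
Conditions (i) and (ii) are then necessary.
If they hold, induction on the rounds shows that the execution agrees with the separate runs and has record~$\tau$.
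\end{proof}

\paragraph{Hiding one band.}

Condition (ii) makes the inputs dependent.
We remove the dependence within one band by revealing more information.

Let $S\subseteq[B]$.
A failed trial $(s,x)$ is \emph{$S$-critical} if $x$ meets no other member of $N_s$ in a band outside~$S$.
The \emph{supplement} $Z_t(S)$ lists all $S$-critical trials $(s,x)$ with $s<t$.
For each of them and each $\beta\in S$, it gives $Y_x^\beta$.
It also gives the first other member of $N_s$, by serial number, that meets $x$ in band~$\beta$, or says that there is none.

For $\beta\in S$, let $\cF_t(\beta,S)$ be the $\sigma$-field generated by $\tau_t$, by $Z_t(S)$, and by all the seeds restricted to the bands other than~$\beta$.

\begin{lemma}
\label{lem:independent}
Let $\beta\in S\subseteq S'\subseteq[B]$.
\begin{enumerate}[nosep,label=\rm(\alph*)]
\item $Z_t(S)$ is a function of $Z_t(S')$. In particular, $\cF_t(\beta,S)\subseteq\cF_t(\beta,S')$.
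\item Given $\cF_t(\beta,S)$, the band-$\beta$ parts of the inputs of different processors are independent.
The distribution of the part of a processor $v$ is determined by $\tau_t$, $Z_t(S)$, and the input of $v$ outside band~$\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A trial is $S$-critical exactly when it is $S'$-critical and $Z_t(S')$ reports no meeting in the bands of $S'\setminus S$.
This gives~(a).

For (b), fix $\tau_t$, $Z_t(S)$, and all the data outside band~$\beta$.
We describe the band-$\beta$ data consistent with these values.
Because $\beta\in S$, the fixed data decide whether a transaction has a meeting outside~$S$.
So condition~(ii) of Lemma~\ref{lem:record} holds automatically for the failed trials that are not listed as critical.

For a listed trial $(s,x)$, the supplement asserts that parts of the seed of $x$ have given values.
It also asserts that certain other transactions avoid these values and that certain others do not.
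Each such assertion concerns the input of one processor, and together they imply (ii) for $(s,x)$.

The consistent data are thus those in which every processor $v$ satisfies condition~(i) and the assertions of $Z_t(S)$ about~$v$.
This is a product set, and its factor for $v$ depends only on the information named in the lemma.
The conditional distribution is uniform on this set.
\end{proof}

Fix a round $t$ and $\beta\in S$.
For $y\in N_t$, let $\nu_y$ be the distribution of $Y_y^\beta$ given $\cF_t(\beta,S)$.
For distinct $x,y\in N_t$, put
\[
\pi_{xy}(\beta,S)=\nu_y\bigl(\{z\in[q]^w: z \text{ agrees with } Y_x^\beta \text{ in some coordinate}\}\bigr).
\]
By Lemma~\ref{lem:independent}(b), this is the probability that $x$ and $y$ meet in band~$\beta$, given $\cF_t(\beta,S)$ and the whole input of the processor of~$x$.
The \emph{intensity} of $x$ is
\[
g_x(\beta,S)=\min\Bigl\{\Gamma,\ B\sum_{y\in N_t\setminus\{x\}}\min\{\theta,\pi_{xy}(\beta,S)\}\Bigr\}.
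\]
It is a truncated estimate of the number of collisions of~$x$, extrapolated from one band to all $B$ bands.

We choose the bands at random, independently of the seeds.
Let $\beta_1,\ldots,\beta_B$ be a uniformly random ordering of $[B]$, and let $S_j=\{\beta_1,\ldots,\beta_j\}$.
Let $r$ be an independent uniform element of $[r_0]$.
The next lemma says that a trial succeeds hardly more often than a Poisson variable with this intensity equals zero.

\begin{lemma}
\label{lem:poisson}
For every value of $\tau_t$ and every $x\in N_t$,
\[
\Pr[(t,x)\text{ succeeds}\mid\tau_t]\ \le\ \E\bigl[e^{-g_x(\beta_1,S_r)}\bigm|\tau_t\bigr]+3\eta .
\]
\end{lemma}

\begin{proof}
We condition on $\tau_t$ throughout and omit the subscript~$x$.
Let $v$ be the processor of~$x$.
For $y\in N_t\setminus\{x\}$, let $C_{y\beta}$ indicate that $y$ meets $x$ in band~$\beta$.
The trial succeeds exactly when $D=\sum_{y,\beta}C_{y\beta}$ is zero.
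Define
\[
G(S)=\frac1{|S|}\sum_{\beta\in S}g(\beta,S)
\qquad\text{and}\qquad
\varphi(a,d)=\int_0^1u^de^{-au}\,du ,
\]
for nonempty $S$, real $a\ge0$, and integer $d\ge0$.
The function $\varphi$ takes values in $[0,1]$, decreases in both arguments, and is $1$-Lipschitz in~$a$.
It satisfies $\varphi(a+a',d)\ge e^{-a'}\varphi(a,d)$ for $a'\ge0$.
With the convention $\varphi(a,-1)=0$, integration by parts gives
\begin{equation}
\label{eq:stein}
a\,\varphi(a,d)-d\,\varphi(a,d-1)=\mathbf 1[d=0]-e^{-a}.
\end{equation}

First, we show that adding one random band barely changes~$G$.
Fix the ordering of the bands.
The $\sigma$-fields generated by $\cF_t(\beta_1,S_j)$ and the input of $v$ increase with~$j$, by Lemma~\ref{lem:independent}(a).
So each sequence $\pi_y(\beta_1,S_j)$ is a martingale in~$j$.
The intensity is a concave function of these probabilities.
Hence $U_j=\Gamma-g(\beta_1,S_j)$ is a submartingale with values in $[0,\Gamma]$, and
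\[
\sum_{j=1}^{r_0}\E\bigl[(U_{j+1}-U_j)^2\bigr]\le\sum_{j=1}^{r_0}\bigl(\E[U_{j+1}^2]-\E[U_j^2]\bigr)\le\Gamma^2 .
\]
By the Cauchy--Schwarz inequality, $\E|g(\beta_1,S_{r+1})-g(\beta_1,S_r)|\le\Gamma/\sqrt{r_0}$.
We also have
\[
|G(S_{r+1})-G(S_r)|\le\frac{\Gamma}{r+1}+\frac1r\sum_{j=1}^r|g(\beta_j,S_{r+1})-g(\beta_j,S_r)| .
\]
Given $r$, the terms of the sum have equal expectations over the random ordering.
Moreover, $\E[1/(r+1)]\le\ln(1+r_0)/r_0\le1/\sqrt{r_0}$.
Therefore
\begin{equation}
\label{eq:plateau}
\E|G(S_{r+1})-G(S_r)|\le\frac{2\Gamma}{\sqrt{r_0}} .
\end{equation}

Second, we bound $\E[D\,\varphi(G(S),D-1)]$ from below for a fixed nonempty set~$S$.
Take $\beta\notin S$ and put $S'=S\cup\{\beta\}$.
Let $\cH$ be generated by $\cF_t(\beta,S')$ and the input of~$v$.
Given $\cH$, the only randomness is in the band-$\beta$ data of the other processors, and these data are independent across processors.
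The supplement $Z_t(S)$ is determined by $\cH$, by Lemma~\ref{lem:independent}(a).
So, by Lemma~\ref{lem:independent}(b), each $\pi_y(\beta',S)$ with $\beta'\in S$ is, given $\cH$, a function of the input of the processor of $y$ alone.

Let $G^{-y}$ be computed like $G(S)$, with the term of $y$ left out of every intensity.
Then $0\le G(S)-G^{-y}\le B\theta$.
Given $\cH$, neither $G^{-y}$ nor $D-C_{y\beta}$ depends on the band-$\beta$ data of the processor of~$y$.
So this pair is conditionally independent of $C_{y\beta}$, and
\begin{align*}
\E[C_{y\beta}\,\varphi(G(S),D-1)\mid\cH]
&\ge e^{-B\theta}\,\E[C_{y\beta}\,\varphi(G^{-y},D-C_{y\beta})\mid\cH]\\
&= e^{-B\theta}\,\pi_y(\beta,S')\,\E[\varphi(G^{-y},D-C_{y\beta})\mid\cH]\\
&\ge e^{-B\theta}\,\E[\pi_y(\beta,S')\,\varphi(G(S),D)\mid\cH] .
\end{align*}
Sum over $y$ and over $\beta\notin S$, and use $\sum_y\pi_y(\beta,S')\ge g(\beta,S')/B$.
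This gives
\[
\E[D\,\varphi(G(S),D-1)]\ \ge\ \frac{e^{-B\theta}}{B}\sum_{\beta\notin S}\E\bigl[g(\beta,S\cup\{\beta\})\,\varphi(G(S),D)\bigr].
\]

Third, we average over $S=S_r$.
Write $G=G(S_r)$, $G'=G(S_{r+1})$, and $g'=g(\beta_{r+1},S_{r+1})$.
The last inequality implies
\[
\E[D\,\varphi(G,D-1)]\ \ge\ \E[g'\varphi(G,D)]-\Gamma\Bigl(B\theta+\frac{r_0}{B}\Bigr)\ \ge\ \E[g'\varphi(G,D)]-2\eta ,
\]
by \eqref{eq:small} and because $\Gamma\le R$.
Given $S_{r+1}$ and the seeds, the band $\beta_{r+1}$ is uniform in $S_{r+1}$.
Hence $\E[g'\varphi(G',D)]=\E[G'\varphi(G',D)]$.
Replacing $G'$ by $G$ on both sides of this equality yields
\[
\E[g'\varphi(G,D)]\ \ge\ \E[G\,\varphi(G,D)]-(2\Gamma+1)\,\E|G'-G|\ \ge\ \E[G\,\varphi(G,D)]-\eta ,
\]
by \eqref{eq:plateau} and the choice of~$r_0$.
Now \eqref{eq:stein} gives $\Pr[D=0]\le\E[e^{-G}]+3\eta$.
Finally, $\E[e^{-G}]\le\E[e^{-g(\beta_1,S_r)}]$, by convexity and because $\beta_1$ is uniform in~$S_r$.
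\end{proof}

Next, we show that the scheduler cannot arrange for many trials of low intensity.
For given $\beta$ and $S$, call a value $z\in[q]^w$ \emph{heavy} for $x\in N_t$ if $\nu_x(z)>\Lambda q^{-w}$.
Call the trial $(t,x)$ \emph{predictable} if $Y_x^\beta$ is heavy for~$x$.
Let $P_t(\beta,S)$ be the number of predictable trials at round~$t$.

\begin{lemma}
\label{lem:intensity}
For every round $t$ and all $\beta\in S\subseteq[B]$,
\[
\E\sum_{x\in N_t}e^{-g_x(\beta,S)}\ \le\ (1+4\eta)\frac{\mu}{e}+2\eta J+\E P_t(\beta,S) .
\]
\end{lemma}

\begin{proof}
Condition on $\cF_t(\beta,S)$.
For each $x\in N_t$, we cut disjoint \emph{pieces} out of $[q]^w$.
Let $X$ initially be the set of values that are not heavy for~$x$.
While $\nu_x(X)\ge\eta$, choose an inclusion-maximal $I\subseteq[w]$ for which some $a\in[q]^I$ satisfies
\[
\nu_x(z_I=a\mid z\in X)\ge(K/q)^{|I|} .
\]
Such a set exists, since the empty set qualifies.
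Remove the piece $\{z\in X:z_I=a\}$ from~$X$, and call the coordinates outside $I$ \emph{free} in this piece.

By maximality, conditionally on a piece, any $j$ free coordinates take any given values with probability at most $(K/q)^j$.
The mass of the piece is at least $\eta(K/q)^{|I|}$.
It is at most $\Lambda q^{-|I|}$, since the piece contains no heavy value.
So $K^{|I|}\le\Lambda/\eta=K^{\eta w}$, and at least $(1-\eta)w$ coordinates are free.
When the process stops, the values that are neither heavy nor in a piece have mass less than~$\eta$.

For $i\in[w]$ and $o\in[q]$, let $p_x(i,o)$ be the $\nu_x$-probability that $z$ lies in a piece in which $i$ is free and that $z_i=o$.
Then $p_x(i,o)\le K/q$.
Put $\ell(i,o)=\sum_{x\in N_t}p_x(i,o)$.

Suppose that $Y_x^\beta=z$.
The first two terms of inclusion--exclusion give
\[
\pi_{xy}(\beta,S)\ \ge\ \sum_ip_y(i,z_i)-\binom w2\Bigl(\frac Kq\Bigr)^2\ \ge\ \sum_ip_y(i,z_i)-\theta^2 .
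\]
Since $\sum_ip_y(i,z_i)\le\theta$ for every $y$, the same lower bound holds for $\min\{\theta,\pi_{xy}(\beta,S)\}$.
Summing over $y\ne x$ and using \eqref{eq:small}, we obtain
\[
g_x(\beta,S)\ \ge\ \min\Bigl\{\Gamma,\ B\sum_i\ell(i,z_i)-\eta\Bigr\} .
\]
Let $z$ lie in a piece with $f$ free coordinates.
Convexity and the inequality $e^{-u}\le1/(eu)$ give
\[
\exp\Bigl(-B\sum_i\ell(i,z_i)\Bigr)
\le\frac1f\sum_{i\text{ free}}e^{-Bf\ell(i,z_i)}
\le\frac{1}{eB(1-\eta)^2w^2}\sum_{i\text{ free}}\frac1{\ell(i,z_i)} .
\]
Integrate the last sum over the pieces with respect to $\nu_x$, and add the results over all~$x$.
The total is
\[
\sum_{(i,o):\,\ell(i,o)>0}\ \sum_{x\in N_t}\frac{p_x(i,o)}{\ell(i,o)}\ \le\ wq .
\]
So the values in pieces contribute at most
\[
Je^{-\Gamma}+\frac{e^{\eta}}{(1-\eta)^2}\cdot\frac{q}{eBw}\ \le\ \eta J+(1+4\eta)\frac\mu e
\]
to the expectation.
The heavy values contribute at most the expected number of predictable trials, and the remaining values contribute at most $\eta J$.
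\end{proof}

It remains to show that few trials are predictable.
This is where the bounds on the number of rounds and on the capacity of the board are used.

\begin{lemma}
\label{lem:predictable}
$\E\sum_{t=1}^HP_t(\beta_1,S_r)\le2\eta JH$.
\end{lemma}

\begin{proof}
Fix $\beta\in S$ and all the data outside band~$\beta$.
A transaction becomes \emph{disclosed} when it is retired or has an $S$-critical trial.
\emph{Mark} a trial $(t,x)$ if it is the first predictable trial of $x$ and $x$ was not disclosed before round~$t$.

The \emph{outline} of an execution consists of the records of all $H$ rounds, the supplement $Z_{H+1}(S)$, and the marks, with all seeds and parts of seeds erased.
For each round and team, the outline holds at most three names, one serial number, three binary flags, and $B$ references to members of~$N_t$.
This leaves at most $H(4q)^{B+5}$ possibilities per round and team.
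So the natural logarithm of the number of outlines is at most
\[
H\bigl(ckM\ln M+J\ln H+J(B+5)\ln(4q)\bigr)\ \le\ 4cJHk\ln M .
\]
Here we used $M\le2J$ and the inequality $1+(B+5)\ln(4q)\le ck\ln M$, which holds for large $k$ uniformly in~$M$.

We claim that a fixed outline with $j$ marks occurs with probability at most $\Lambda^{-j}$.
Inspect the independent uniform variables $Y_x^\beta$ round by round, in the order dictated by the outline.
At round $t$, first inspect the transactions marked at that round.
Then inspect those disclosed at that round, unless they have been inspected already.

If the outline is the true one, then it and the values inspected before round $t$ determine $\tau_t$ and $Z_t(S)$.
They therefore determine the set of heavy values of each $x\in N_t$, which has fewer than $q^w/\Lambda$ elements.
A transaction marked at round $t$ has not been inspected before.
Its value thus falls into the required set with conditional probability at most $1/\Lambda$.
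This proves the claim.

For large $k$ we have $\ln\Lambda\ge\eta k\ln M/(7B)$.
By the union bound over outlines, the expected number of marks is at most
\[
\frac{4cJHk\ln M}{\ln\Lambda}+2\ \le\ \frac{28cB}{\eta}JH+2\ \le\ \frac{\eta JH}{R} .
\]

Now let $(\beta,S)=(\beta_1,S_r)$.
A failed trial has a meeting in some band, and it is $S_r$-critical only if this band belongs to~$S_r$.
The execution does not depend on $S_r$, so the expected number of critical trials is at most $JHr_0/B\le\eta JH/R$.

Every predictable trial belongs to a transaction that has a marked trial or a critical trial.
Each transaction has at most $R$ trials, and the lemma follows.
\end{proof}

We can now prove the lower bound.

\begin{theorem}
\label{thm:lower}
For every $0<\varepsilon\le1$ there are constants $c,C>0$ such that the following holds.
Let $k\ge C$, $M=\min\{m/k^2,n/k\}\ge C$, $b\ge k\ln m$, and $\rho\ge(1+\varepsilon)/(ek)$.
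Consider any distributed scheduler, possibly with shared randomness and a board of capacity $ckM\ln M$.
There is a fixed $(\rho,b)$-admissible sequence of transactions, with at most $M$ transactions per round, for which the expected queue size after round $\lceil M^{ck}\rceil$ is at least $M^{ck}$.
\end{theorem}

\begin{proof}
Combine \eqref{eq:commits} with Lemmas~\ref{lem:poisson}, \ref{lem:intensity}, and~\ref{lem:predictable}.
For every choice of the scheduler's random bits, the expected number of commits in the first $H$ rounds, divided by~$H$, is at most
\[
(1+4\eta)\frac\mu e+8\eta J\ \le\ \Bigl(1+\frac{\varepsilon}{20}\Bigr)\frac\mu e\ \le\ \Bigl(1+\frac\varepsilon4\Bigr)\frac{q}{ek} ,
\]
by \eqref{eq:sizes} and the choice of~$\eta$.
There are $\lambda H$ generated transactions.
So the expected queue size after round $H$, over the seeds and the random bits, is at least $\varepsilon qH/(4ek)$.

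We turn to admissibility.
Put $\rho'=\lambda/q$.
For large $M$ we have $\rho'\le(1+2\varepsilon/3)/(ek)$, and hence $\rho\ge(1+\varepsilon/5)\rho'$.
In $t$ consecutive rounds, a processor receives at most $\rho't/2+1$ transactions.
So an object reserved for a pair is used by at most $\rho't+2$ of them.

The number of uses of an object in a table during these rounds is binomial with mean $\rho't$.
With $u=\varepsilon/5$, it exceeds $\rho t+b$ with probability at most
\[
\exp\bigl(\rho't(e^u-1)-u(\rho t+b)\bigr)\le e^{-ub},
\]
because $e^u-1\le u+u^2$.
The workload is therefore inadmissible with probability at most
\[
mH^2e^{-\varepsilon b/5}\ \le\ 4m^{1+2ck-\varepsilon k/5}\ \le\ \frac{\varepsilon}{20} .
\]

The queue size never exceeds $\lambda H\le2qH/(ek)$.
So inadmissible workloads contribute at most $\varepsilon qH/(10ek)$ to the expectation.
Hence some admissible workload gives an expected queue size, over the scheduler's random bits, of at least $3\varepsilon qH/(20ek)$.
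For large $M$ this is at least $H\ge M^{ck}$.
Finally, $\lambda\le M$.
\end{proof}

\section{A Distributed Scheduler}
\label{sec:scheduler}

We give a scheduler in which the processors disclose at most a fraction $\alpha$ of the $k$ objects of a transaction.
Conflicts at disclosed objects are resolved by priorities, and the other conflicts are left to chance.
The processors exchange only counts of transactions, so that the cost of signaling is spread over a large batch.

Fix $\alpha\in[0,1]$ and $0<\varepsilon<1$.
For $\kappa>0$, let
\[
s(\alpha,\kappa)=\int_0^1e^{-\kappa(1-\alpha+\alpha u)}\,du .
\]
Then $\sup_\kappa\kappa\,s(\alpha,\kappa)=\psi(\alpha)$.
Indeed, for $0<\alpha<1$ we have $\kappa\,s(\alpha,\kappa)=(e^{-\kappa(1-\alpha)}-e^{-\kappa})/\alpha$, which is largest when $e^{-\kappa\alpha}=1-\alpha$.
For $\alpha=0$ and $\alpha=1$ the expressions are $\kappa e^{-\kappa}$ and $1-e^{-\kappa}$.
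By continuity, we can fix $\kappa$ and $\alpha'\in[0,\alpha]$, with $\alpha'<\alpha$ unless $\alpha=0$, such that
\begin{equation}
\label{eq:kappa}
\kappa\,s(\alpha',\kappa)>(1-\varepsilon/4)\,\psi(\alpha) .
\end{equation}

We assume that $k$ is large in terms of $\alpha$ and $\varepsilon$, and that $\rho\le(1-\varepsilon)\psi(\alpha)/k$.
Set
\[
d=\lfloor\alpha k\rfloor,\qquad
T_0=1+\Bigl\lceil\frac{512k^2}{\varepsilon^2}\ln\frac{36n(m+n)}{\varepsilon}\Bigr\rceil,\qquad
T=\Bigl\lceil\frac{8n}{\varepsilon}\Bigr\rceil T_0 .
\]
Let $W$ be the least integer such that $W\ge b$ and $(nm+1)L\le\varepsilon W/8$, where
\[
L=n^3mF\qquad\text{and}\qquad F=n\bigl(1+(m^d+1)\lceil\log_2(TW+1)\rceil\bigr).
\]
Since $L$ grows only logarithmically with $W$, the number $W$ is at most $m^{\alpha k}$ times a polynomial in $n,m,b$.
Finally, put $\sigma=(1-\varepsilon/4)\psi(\alpha)W/k$, so that $W/(4k)\le\sigma\le W/k$.

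An execution is partitioned into \emph{milestone intervals}.
A milestone interval consists of \emph{epochs}, numbered downward as $T,T-1,\ldots,T_0+1$, followed by a \emph{cleanup} of $nT_0W$ rounds.
An epoch has three phases, of $L$, $W$, and $nmL$ rounds.
So an epoch has at most $(1+\varepsilon/8)W$ rounds, and a milestone interval has at most $(1+\varepsilon/4)TW$ rounds.

The \emph{batch} of a milestone interval consists of the transactions generated in the previous one.
The \emph{load} of a resource is the number of pending transactions of the batch that use it.
At the start of the interval, every load is at most
\begin{equation}
\label{eq:initial}
\rho\Bigl(1+\frac\varepsilon4\Bigr)TW+b\ \le\ \Bigl(1-\frac\varepsilon2\Bigr)\frac{\psi(\alpha)TW}{k}\ \le\ \Bigl(1-\frac\varepsilon4\Bigr)T\sigma .
\end{equation}
The algorithm is called \textsc{Partial-Disclosure} and is given in Figure~\ref{alg:disclosure}.

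\begin{figure}[t]
\hrule
\medskip
\noindent
\texttt{Algorithm} \textsc{Partial-Disclosure}
\medskip
\hrule
\medskip
\noindent
\texttt{for} each epoch $j=T,T-1,\ldots,T_0+1$ \texttt{do}
\begin{description}[nosep,leftmargin=3em,labelindent=1em]
\item[\normalfont\texttt{Preparation:}]
Let all pending batch transactions at $v$ be \emph{active}.
While some object is used by at least one but fewer than $L$ active transactions at~$v$, deactivate these transactions.
Draw a shared set $U$ that contains each object independently with probability~$\alpha'$.
The \emph{key} of a transaction is the intersection of its type with~$U$.
For each key of size at most $d$, give the active transactions with this key the \emph{labels} $(v,\text{key},1),(v,\text{key},2),\ldots$

\item[\normalfont\texttt{Phase 1:}]
Exchange the numbers of labels for all keys within the component of~$v$, as in Lemma~\ref{lem:exchange}.

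\item[\normalfont\texttt{Phase 2:}]
Shared randomness gives each label, independently, a uniform \emph{priority} in $[0,1]$ and at most one of the $W$ rounds, each round having probability $p=\kappa/(kj\sigma)$.
Invoke a labeled pending transaction at its round, unless another label of the component has the same round and either belongs to $v$, or has an intersecting key and a smaller priority.

\item[\normalfont\texttt{Phase 3:}]
Execute the deactivated transactions in $mL$ rounds reserved for~$v$.
\end{description}
\noindent
\texttt{Cleanup:}
Append the pending batch transactions at $v$ to its \emph{overflow list}.
Serve this list in first-in first-out order during $T_0W$ rounds reserved for~$v$.
\medskip
\hrule
\caption{\label{alg:disclosure}
A milestone interval at a processor~$v$.
Each random choice uses fresh bits.
Phase~2 is well defined because $Wp\le4\kappa/T_0\le1$.}
\end{figure}

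Each object causes a deactivation at most once per processor and epoch.
So fewer than $mL$ transactions are deactivated at a processor, and all of them commit in Phase~3.
The \emph{support} of a processor is the set of objects used by its active transactions at the end of the preparation.
Join two processors if their supports intersect.
The \emph{components} are the connected components of this graph.
Active transactions from different components never collide.

\begin{lemma}
\label{lem:exchange}
Using only commits and aborts, every processor can learn all the labels of its component in $L$ rounds.
\end{lemma}

\begin{proof}
There are at most $m^d+1$ keys of size at most $d$, and each count is at most~$TW$, by~\eqref{eq:initial}.
A processor keeps a string of $F$ bits with one entry for each processor.
An entry consists of a bit that says whether the counts of that processor are known, followed by the counts.

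Repeat the following $n$ times.
For each ordered pair $(u,v)$ of distinct processors and each object $o$, reserve $F$ rounds in which only $u$ and $v$ may invoke.
If $o$ is in the support of~$v$, then $v$ invokes an active transaction that uses $o$ at each of these rounds.
If $o$ is in the support of~$u$, then $u$ does the same at the rounds that correspond to the ones in its string.
Neither processor runs out of such transactions, since it starts with at least $L$ of them and the phase has $L$ rounds.

Processor $v$ reads an abort as one and a commit as zero.
It obtains the string of $u$ if both supports contain~$o$.
If only its own support contains $o$, it obtains the zero string, which has no known entries.
It copies all known entries into its own string.
After $n$ repetitions, each entry has spread through its component.
\end{proof}

\begin{lemma}
\label{lem:epoch}
Suppose that all loads are at most $j\sigma$ at the start of epoch~$j$.
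Then each pending transaction of the batch commits during the epoch with probability at least $1/j$, conditionally on the past.
\end{lemma}

\begin{proof}
It suffices to consider an active transaction~$x$.
Let it have $f\le k$ objects and a key of size~$z$, and put $\Delta=j\sigma$.
Suppose that $z\le d$, and that $x$ is given some round and priority~$u$.

Consider the other labeled transactions.
At most $(f+1-z)\Delta$ of them share with $x$ its processor or an object outside~$U$.
Each of these gets the round of $x$ with probability~$p$.
At most $z\Delta$ further ones share an object of $U$ with~$x$.
Each of those gets the round of $x$ and a smaller priority with probability~$pu$.

If none of these independent events occurs, then $x$ commits at its round, unless it has already committed in Phase~1.
Indeed, any transaction with the same round, an intersecting key, and a larger priority is not invoked, by Lemma~\ref{lem:exchange}.
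Since $1-pu\ge(1-p)^u$, the probability that none of the events occurs is at least
\[
(1-p)^{\Delta(f+1-z(1-u))} .
\]

We have $\E z=\alpha'f$.
Averaging over $U$ and $u$, and applying Jensen's inequality, we find that $x$ commits with probability at least
\[
Wp\Bigl(\int_0^1(1-p)^{\Delta(1+k(1-\alpha'+\alpha'u))}\,du-\Pr[z>d]\Bigr).
\]
Here $k\Delta=\kappa/p$ and $p\le4\kappa/T_0$.
So the integral tends to $s(\alpha',\kappa)$ as $k$ grows, uniformly in the other parameters.
The probability $\Pr[z>d]$ is zero if $\alpha=0$, and otherwise it tends to zero by Chebyshev's inequality.
By~\eqref{eq:kappa}, for large $k$ the probability of a commit is at least
$(1-\varepsilon/4)\psi(\alpha)W/(kj\sigma)=1/j$.
\end{proof}

\begin{lemma}[\rm Milestone invariant]
\label{lem:milestone}
Conditionally on the past at the start of a milestone interval, all loads are at most $T_0\sigma$ at the start of its cleanup with probability at least $1-T_0/(4T)$.
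\end{lemma}

\begin{proof}
For a resource, let $X_j$ be its load at the start of epoch $j$ divided by $j\sigma$, where $j=T_0$ stands for the cleanup.
Then $X_T\le1-\varepsilon/4$, by~\eqref{eq:initial}.
Stop all these sequences when one of them exceeds~$1$.
By Lemma~\ref{lem:epoch}, each stopped sequence $X_T,X_{T-1},\ldots,X_{T_0}$ is a supermartingale.

A load drops by at most one per round.
So, given the past, $X_{j-1}$ lies in an interval of length $2W/((j-1)\sigma)\le8k/(j-1)$.
The squares of these lengths sum to at most $64k^2/(T_0-1)$.
By the Azuma--Hoeffding inequality, some stopped sequence exceeds~$1$ with probability at most
\[
(m+n)\exp\Bigl(-\frac{\varepsilon^2(T_0-1)}{512k^2}\Bigr)\ \le\ \frac{\varepsilon}{36n}\ \le\ \frac{T_0}{4T} .
\]
\end{proof}

\begin{theorem}
\label{thm:upper}
Fix $\alpha\in[0,1]$ and $0<\varepsilon<1$, and let $k$ be sufficiently large in terms of $\alpha$ and~$\varepsilon$.
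Algorithm \textsc{Partial-Disclosure} is stable against every adversary of type $(\rho,b)$ with $\rho\le(1-\varepsilon)\psi(\alpha)/k$.
For every round, the expected queue size and the expected maximum delay of the transactions generated at that round are
\[
O\bigl(m^{\alpha k}(nmb)^{C_0}\bigr),
\]
where $C_0$ is an absolute constant and the implied constant depends only on $\alpha$ and~$\varepsilon$.
The algorithm uses shared randomness if $\alpha>0$, and private randomness suffices if $\alpha=0$.
\end{theorem}

\begin{proof}
Let $Q_i$ be the length of the overflow list of a processor after the $i$th milestone interval.
Then $Q_{i+1}=\max\{0,Q_i+\xi_i\}$, where $\xi_i$ is the number of appended transactions minus $T_0W$.
Put $V=TW$ and $\gamma=T_0W/4$, so that $|\xi_i|\le V$.
By Lemma~\ref{lem:milestone}, the expectation of $\xi_i$ given the past is at most
\[
T_0\sigma+TW\cdot\frac{T_0}{4T}-T_0W\ \le\ -\gamma .
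\]
With $u=\gamma/(2V^2)$, the conditional expectation of $e^{u\xi_i}$ is at most $1-u\gamma+u^2V^2=1-u\gamma/2$.
Hence $\E[e^{uQ_{i+1}}]\le1+(1-u\gamma/2)\,\E[e^{uQ_i}]$.
Induction gives $\E[e^{uQ_i}]\le2/(u\gamma)$ for all~$i$.
By Jensen's inequality,
\[
\E Q_i\ \le\ \frac{2V^2}{\gamma}\ln\frac{4V^2}{\gamma^2}\ =\ \frac{16T^2W}{T_0}\ln\frac{8T}{T_0} .
\]

Besides its overflow list, a processor holds transactions from at most two batches, that is, at most $2TW$ transactions.
This bounds the expected queue size.

A transaction generated in interval $i-1$ has committed or is in an overflow list at the end of interval~$i$.
In the latter case it commits within $\lceil Q_i/(T_0W)\rceil$ further intervals, each of at most $2TW$ rounds.
This bounds the expected delay.
Both bounds are $W$ times a polynomial in $n$ and $m$.

If $\alpha=0$, then all keys are empty.
A processor then needs only its own labels in Phase~2, so it can skip Phase~1 and draw their rounds privately.
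\end{proof}

\begin{thebibliography}{99}

\bibitem{ABK24}
R. Adhikari, C. Busch, and D. R. Kowalski.
Stable blockchain sharding under adversarial transaction generation.
In \emph{Proceedings of SPAA}, pages 451--461, 2024.

\bibitem{ABK25}
R. Adhikari, C. Busch, and D. R. Kowalski.
Near-optimal stability for distributed transaction processing in blockchain sharding.
arXiv:2509.02421, 2025.

\bibitem{BFS}
L. Babai, P. Frankl, and J. Simon.
Complexity classes in communication complexity theory.
In \emph{Proceedings of FOCS}, 1986.

\bibitem{BKRSW}
A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, and D. P. Williamson.
Adversarial queuing theory.
\emph{Journal of the ACM}, 48(1), 2001.

\bibitem{BCKP}
C. Busch, B. S. Chlebus, D. R. Kowalski, and P. Poudel.
Stable scheduling in transactional memory.
arXiv:2208.07359, 2022.

\bibitem{Chen}
L. H. Y. Chen.
Poisson approximation for dependent trials.
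\emph{Annals of Probability}, 3(3), 1975.

\bibitem{CKR}
B. S. Chlebus, D. R. Kowalski, and M. A. Rokicki.
Maximum throughput of multiple access channels in adversarial environments.
\emph{Distributed Computing}, 22(2), 2009.

\bibitem{GPW}
M. G\"o\"os, T. Pitassi, and T. Watson.
Query-to-communication lifting for BPP.
In \emph{Proceedings of FOCS}, 2017.

\bibitem{HLR}
J. H{\aa}stad, T. Leighton, and B. Rogoff.
Analysis of backoff protocols for multiple access channels.
\emph{SIAM Journal on Computing}, 25(4), 1996.

\bibitem{Luby}
M. Luby.
A simple parallel algorithm for the maximal independent set problem.
\emph{SIAM Journal on Computing}, 15(4), 1986.

\bibitem{Roberts}
L. G. Roberts.
ALOHA packet system with and without slots and capture.
\emph{Computer Communication Review}, 5(2), 1975.

\bibitem{SST}
D. Shah, J. Shin, and P. Tetali.
Efficient distributed medium access.
arXiv:1104.2380, 2011.

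\bibitem{STT}
D. Shah, D. N. C. Tse, and J. N. Tsitsiklis.
Hardness of low delay network scheduling.
\emph{IEEE Transactions on Information Theory}, 57(12), 2011.

\end{thebibliography}

\end{document}
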